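\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Si}{Si}
\DeclareMathOperator{\sat}{sat}

\title{\LARGE\bf Integrator Forwarding for the Unicycle in Polar Coordinates
Can Cost One Exponential per Added Integrator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent paper stabilizes the unicycle in polar coordinates by one step of
integrator forwarding, with a steering law of linear growth. We determine how
fast the law can grow when the same recursion, with constant gains, is continued
through $m$ added integrators. With one integrator of the polar angle, the maximum
of the law over states of size $R$ is $\exp((\mu+o(1))R^3)$, with $\mu$ explicit.
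Exponentially large steering is then commanded from a set of initial states of
infinite volume. With $m$ integrators whose inputs are suitably and smoothly cut
off outside an arbitrarily large compact set, the maximum is a tower of $m$
exponentials, and this matches an upper bound. Starting from any other steering
law that satisfies a standard dissipation inequality removes at most one
exponential from the worst case. A backstepping law removes exactly one.
\end{abstract}

\section{Introduction}

Integrator forwarding stabilizes a feedforward system one state at a time. Each
step evaluates an integral along the trajectories of the loop closed so far and
feeds back a derivative of that integral. The method returns a smooth global
stabilizer and a control Lyapunov function (CLF), but its stability proof gives no
estimate of the size of the feedback.

Teel~\cite{teel91,teel96} stabilized feedforward systems with nested saturations.
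Mazenc and Praly~\cite{mp96} and Jankovi\'c et al.~\cite{jsk96} developed Lyapunov
designs, and Sepulchre et al.~\cite{sjk97} gave the recursion studied here.
Krsti\'c~\cite{krstic04} identified classes of systems for which its integrals have
closed forms. Astolfi and Praly~\cite{ap17} used forwarding to add integral action,
and Giaccagli et al.~\cite{giaccagli22} obtained global regulation under contraction
assumptions. For robust backstepping, Freeman and Kokotovi\'c~\cite{fk93} observed
that recursion can create local gains that grow like high powers of the state. We
know of no earlier lower bound of tower type for either method.

Polar coordinates have been used for unicycle parking since the
1990s~\cite{aicardi95}. Todorovski et al.~\cite{modular} separated the range from
the two angles and stabilized the angles by backstepping and by passivity. Krsti\'c
et al.~\cite{source} then noticed that the angular subsystem is also in feedforward
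form. Their global forwarding (GloFo) law is explicit and grows linearly, and they
report that it behaves almost like the backstepping law in simulation.

In this work we ask how far that design can be continued. We append $m$ integrators
and measure the maximum of the forwarding law over a cube of radius $R$. Each step
costs at most one exponential, provided that the inputs of the integrators and
their derivatives grow polynomially (Theorem~\ref{thm:upper}). For GloFo, an
ordinary integrator of the polar angle already costs an exponential, whose leading
constant we find (Theorem~\ref{thm:one}). For suitable compactly supported inputs,
which are those of ordinary integrators on an arbitrarily large cube, all $m$
exponentials occur (Theorem~\ref{thm:tower}). The same theorem shows that no
admissible replacement of GloFo has a worst case below $m-1$ exponentials, and a
backstepping law attains this number. Nested saturation of the terms added to GloFo
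leaves the tower in the gain (Corollary~\ref{cor:sat}).

\section{Forwarding Design with Integral Action}

In terms of the range $\rho$, the polar angle $\delta$ and the line-of-sight (LoS)
angle $\gamma$, the unicycle with velocity $v$ and steering $\omega$ is
\begin{equation}
\dot\rho=-v\cos\gamma,\quad \dot\delta=\frac v\rho\sin\gamma,\quad
\dot\gamma=\frac v\rho\sin\gamma-\omega .
\end{equation}
As in \cite{modular,source}, let $v=k_1\rho\cos\gamma$ and
$\omega=\frac{k_1}2\sin2\gamma+\tilde\omega$, with $(\delta,\gamma)\in\R^2$. The
angles then do not depend on $\rho$, and $\rho\to0$ whenever $\gamma\to0$. Given a
gain $k_2>0$, we rename
$(k_2t,\,2k_2\delta/k_1,\,2\gamma,\,-2\tilde\omega/k_2)$ as $(t,\delta,\gamma,u)$
and obtain
\begin{equation}\label{eq:base}
\dot\delta=\sin\gamma,\qquad \dot\gamma=u .
\end{equation}
Throughout, smooth means $C^\infty$ and $|\cdot|$ is the maximum norm. The positive
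constants $c,C$ may change from line to line and may depend on the plant, the
design and the gains.

\subsection{Steering laws for the two angles}

\begin{definition}\label{def:adm}
A smooth law $\alpha_0(\delta,\gamma)$ with $\alpha_0(0)=0$ is \emph{admissible}
if there is a smooth, positive definite, radially unbounded $V_0$, with positive
definite Hessian at the origin, such that
\begin{equation}\label{eq:diss}
\dot V_0\le-c\min\{1,V_0\}+\nu^2
\end{equation}
along \eqref{eq:base} with $u=\alpha_0+\nu$, for all $\nu\in\R$.
\end{definition}

If \eqref{eq:diss} holds for $\nu=0$, the usual damping term
$-\frac14\partial_\gamma V_0$ makes it hold for all $\nu$.

Let $\sinc\gamma=\sin\gamma/\gamma$ and $\Si\gamma=\int_0^\gamma\sinc$. The GloFo
law of \cite[Thm.~1]{source}, with gains $k_1,k_2,k_3$, becomes
\begin{equation}\label{eq:glofo}
\boxed{\alpha_0=-\gamma-k\zeta\sinc\gamma,\qquad \zeta=\delta+\Si\gamma}
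\end{equation}
with $k=k_1k_3/k_2^2$. It is admissible. Indeed, with $p=k\zeta\sinc\gamma$ and
$V_0=k\zeta^2+\gamma^2$ we have $\dot\zeta=(u+\gamma)\sinc\gamma$ and
$\dot V_0=-p^2-\gamma^2-(p+\gamma-\nu)^2+\nu^2$.

For comparison we use the cascade backstepping (CaBa) law
\begin{equation}\label{eq:caba}
\boxed{\alpha_0=-e-\frac{\sin\gamma}{1+\delta^2},\qquad e=\gamma+\arctan\delta}
\end{equation}
which is the global backstepping law of \cite{modular} with its cross term omitted.
Here $\dot e=-e+\nu$ and
\[
\frac{d}{dt}\sqrt{1+\delta^2}=\frac{\delta\sin e-\delta^2\cos e}{1+\delta^2}
\le e^2-\frac{\delta^2}{2(1+\delta^2)} .
\]
Hence CaBa is admissible with $V_0=\frac12(\sqrt{1+\delta^2}-1)+e^2$.

\subsection{Integrator chains, recursion and growth definitions}

Let $\eta_0=\delta$ and $x_j=(\eta_j,\dots,\eta_1,\delta,\gamma)\in\R^{j+2}$. We
append to \eqref{eq:base} the \emph{chain}
\begin{equation}\label{eq:chain}
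\dot\eta_j=h_j(x_{j-1}),\qquad j=1,\dots,m,
\end{equation}
where $h_j$ is smooth and equals $\eta_{j-1}$ near the origin.

\begin{definition}
The input $h_j$ is \emph{pure} if $h_j=\eta_{j-1}$ everywhere. It is
\emph{$R_0$-localized} if it has compact support and $h_j=\eta_{j-1}$ for
$|x_{j-1}|\le R_0$. It is \emph{regular} if $h_j$ and each of its derivatives are
polynomially bounded. A chain has one of these properties if all its inputs do.
\end{definition}

Pure and localized chains are regular. A localized integrator is frozen at large
errors, as in conditional integration.

Fix gains $\kappa_j>0$. \emph{Loop $j$} is the $x_j$-system with $u=\alpha_j$, and
$\phi^j_t$ is its flow. The forwarding recursion \cite{sjk97,krstic04} is
\begin{gather}
\beta_j(x_{j-1})=\int_0^\infty h_j\big(\phi^{j-1}_t(x_{j-1})\big)\,dt,
\label{eq:beta}\\
z_j=\eta_j+\beta_j,\qquad w_j=\partial_\gamma\beta_j,\\
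\boxed{\alpha_j=\alpha_{j-1}-\kappa_jw_jz_j}\label{eq:rec}
\end{gather}
GloFo is itself one such step, taken from $u=-\gamma$. For any input $u$,
\begin{equation}\label{eq:zdot}
\dot z_j=w_j(u-\alpha_{j-1}).
\end{equation}
We measure growth by
\begin{equation}
M_m(R)=\max_{|x_m|\le R}|\alpha_m(x_m)|,
\end{equation}
and write $\exp_0(s)=s$ and $\exp_{i+1}(s)=\exp(\exp_i(s))$. We call $i$ the
\emph{height} of $\exp_i$. The next lemma is the standard stability result
\cite{sjk97} in the form that we need.

\begin{lemma}\label{lem:gas}
If $\alpha_0$ is admissible, then every $\beta_j$ is smooth, and
$V_j=V_{j-1}+\kappa_jz_j^2$ has the properties in Definition~\ref{def:adm} for the
$x_j$-system with $u=\alpha_j+\nu$. In particular, loop $j$ is globally
asymptotically stable (GAS) and locally exponentially stable.
\end{lemma}

\begin{proof}
Assume the claim for $j-1$. The flow $\phi^{j-1}_t$ and its derivatives in the
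initial state decay exponentially, uniformly on compact sets. So $\beta_j$ is
smooth, and $x_j\mapsto(z_j,x_{j-1})$ is a diffeomorphism that fixes the origin.
With $a_j=\kappa_jw_jz_j$, \eqref{eq:zdot} gives
\begin{align*}
\dot V_j&\le-c\min\{1,V_{j-1}\}+(\nu-a_j)^2+2a_j(\nu-a_j)\\
&=-c\min\{1,V_{j-1}\}-a_j^2+\nu^2 .
\end{align*}
The linearized plant is a controllable chain of integrators, so \eqref{eq:zdot}
forces $w_j(0)\ne0$. Hence $a_j^2\ge cz_j^2$ where $V_{j-1}$ is small. Elsewhere
$\min\{1,V_{j-1}\}$ is bounded away from zero. This gives \eqref{eq:diss} for $V_j$.
\end{proof}

\section{Growth of Integrator Forwarding Controllers}

\subsection{At Most One Exponential per Step}

\begin{theorem}\label{thm:upper}
Consider a regular chain with $m\ge1$ and arbitrary positive gains. There is $N$
such that, for all $R\ge2$,
\begin{align}
M_m(R)&\le\exp_m(R^N)&&\text{for GloFo},\\
M_m(R)&\le\exp_{m-1}(R^N)&&\text{for CaBa}.
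\end{align}
Each derivative of $\alpha_m$ obeys the same bound, with its own $N$. For GloFo and
a localized chain, $R^N$ can be replaced by $CR^3$.
\end{theorem}

\begin{proof}
We first show that each of $V_j$ and $|x_j|$ is bounded by a polynomial in the
other. This holds for $j=0$. Assume it for $j-1$. Then the solutions of loop $j-1$
from $|x|\le R$ stay in a cube of polynomial radius, and they lie in
$\{V_{j-1}\le1\}$ at a common time $T$ that is polynomial in $R$. We have
\begin{equation}\label{eq:split}
\beta_j(x)=\int_0^Th_j(\phi^{j-1}_t(x))\,dt+\beta_j(\phi^{j-1}_T(x)),
\end{equation}
and the last term evaluates $\beta_j$ on a fixed compact set. So $\beta_j$ is
polynomially bounded, which gives the claim for $j$.

Let $L_n\ge1$ bound, on the cube that contains these solutions, the derivatives up
to order $n$ of $h_j$ and of the vector field of loop $j-1$. Let $K\ge1$ bound the
transition matrices of the variational equation from time $s$ to time $t$, for
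$0\le s\le t\le T$. Each higher derivative of the flow solves the variational
equation with a forcing that is polynomial in derivatives of the vector field and
in lower derivatives of the flow. By variation of constants and \eqref{eq:split},
the derivatives of $\beta_j$ up to order $n$ are therefore bounded by a polynomial
in $K$, $T$ and $L_n$. Gronwall's inequality gives $K\le\exp(CTL_1)$. Thus each
step raises the height of the bounds by at most one. Both initial laws have
polynomially bounded derivatives, and the claim for GloFo follows.

For CaBa the first step costs no exponential. The variations of loop $0$ satisfy
\[
\dot{\tilde e}=-\tilde e,\qquad
\dot{\tilde\delta}=-\frac{\cos\gamma}{1+\delta^2}\,\tilde\delta+\tilde e\cos\gamma .
\]
Since $\cos\gamma\ge\cos(\arctan\delta)-|e|\ge-|e|$, the coefficient of
$\tilde\delta$ is at most $\min\{1,|e|\}$. The integral of this bound over $t\ge0$
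is at most $1+\ln(1+|e(0)|)$. Hence $K\le CR$.

For a localized chain, $\beta_j$ is constant along a solution until the solution
enters a fixed sublevel set of $V_{j-1}$, so $\beta_j$ is bounded. With GloFo, the
cubes above then have radius $CR$, and $T\le CR^2$. In the first step $L_n\le CR$,
so $K\le\exp(CR^3)$, and the same induction applies.
\end{proof}

\subsection{GloFo with One Pure Integrator}

Let $\alpha_0$ be GloFo and $h_1=\delta$. For large $\delta$, loop $0$ has a
repelling slow orbit near $\gamma=\pi$, on which the vehicle circles the target,
and an attracting one near $\gamma=2\pi$. Solutions that follow a repelling slow
orbit for a long time occupy an exponentially thin layer, as is familiar from the
theory of canards~\cite{canard}. We show that $\beta_1$ changes by a large amount
across this layer. Define
\begin{equation}
\mu=\frac{k^2}{3\pi^3},\qquad y=\frac{k\delta}{\pi^2}(\gamma-\pi),
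\end{equation}
and the strip $\Sigma=\{\delta\ge\delta_*,\ \frac12\le y\le2\}$.

In the band $\pi<\gamma<2\pi$ we have $\dot\delta<0$. The orbits of loop $0$ are
thus graphs $\gamma=\Gamma(\delta)$, with $\Gamma'=-A(\delta,\Gamma)$ and
\begin{equation}\label{eq:A}
A=q\alpha_0=\frac{k\zeta}\gamma-\gamma q,\qquad q=-\frac1{\sin\gamma}.
\end{equation}
For the orbit through $(\delta,\gamma)$ and $s\le\delta$, let
\begin{equation}
J(s,\delta)=\frac{\partial\Gamma(s)}{\partial\gamma}
=\exp\int_s^\delta A_\gamma(s',\Gamma(s'))\,ds' .
\end{equation}

\begin{lemma}\label{lem:strip}
For suitable $r_*>\delta_*>0$, the strip $\Sigma$ is invariant for loop $0$ in
backward time. If the orbit from $(\delta,\gamma)\in\Sigma$ leaves $\Sigma$ through
the edge $y=2$ at the abscissa $r\ge r_*$, then
\begin{gather}
w_1(\delta,\gamma)\le-\frac r{4\pi}J(r,\delta),\label{eq:wbound}\\
\ln J(r,\delta)\ge\frac\mu5(\delta^3-r^3),\label{eq:Jbound}\\
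\beta_1(\delta,\gamma)=\frac k{3\pi^2}\Big(\delta^3-\frac34r^3\Big)+O(\delta^2).
\label{eq:basym}
\end{gather}
Along the orbit that leaves at $r_*$,
\begin{equation}\label{eq:Jsharp}
\ln J(r_*,\delta)=\mu\delta^3+O(\delta^2)\quad\text{as }\delta\to\infty .
\end{equation}
\end{lemma}

\begin{proof}
We take $\delta_*$ large, and then $r_*$ large.

\emph{The strip.} For bounded $y$ and large $\delta$,
\begin{gather}
\dot\delta=-\frac{\pi^2y}{k\delta}\big(1+O(\delta^{-2})\big),\quad
\alpha_0=\pi(y-1)+O(\delta^{-1}),\nonumber\\
\dot y=\frac{k\delta}\pi(y-1)+O(1).\label{eq:exp}
\end{gather}
The field points outward on the edges $y=\frac12$ and $y=2$, which gives backward
invariance. From \eqref{eq:A} we get $A_\delta=k/\gamma$ and
\begin{equation}\label{eq:Agamma}
A_\gamma=-\gamma q^2\cos\gamma-q-\frac{k(\zeta-\sin\gamma)}{\gamma^2}.
\end{equation}
In $\Sigma$ this equals $3\mu\delta^2/y^2+O(\delta)$, which gives
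\eqref{eq:Jbound}. By \eqref{eq:exp}, $dy/d\delta=-3\mu\delta^2(y-1)/y+O(\delta)$.
So $y=1+O(\delta^{-1})$ along a fixed orbit, and \eqref{eq:Jsharp} follows.

\emph{After the exit.} Let $\bar y=k\delta(2\pi-\gamma)/\pi^2$. For bounded $\bar y$
we have $\alpha_0=\frac\pi2(\bar y-4)+O(\delta^{-1})$. Hence the strip
$W=\{2\le\bar y\le6\}$ is forward invariant as long as $\delta\ge\delta_*$. Between
$\Sigma$ and $W$ we have $\alpha_0\ge1$. This follows from the two expansions where
$\delta|\sin\gamma|$ is bounded, and from \eqref{eq:glofo} where it is large. An
orbit that leaves $\Sigma$ through $y=2$ at $r$ therefore enters $W$ within time
$\pi$, at an abscissa $r'\ge r-\pi$. It stays in $W$ down to $\delta_*$.

\emph{A formula for $\beta_1$.} Along these orbits $dt=-q\,d\delta$, and
$q=\Gamma'/\Gamma+k\zeta/\Gamma^2$ by \eqref{eq:A}. Integrating
$\int_{\delta_*}^\delta sq\,ds$ by parts, we find
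\begin{equation}\label{eq:bform}
\beta_1=\delta\ln\gamma+\int_{\delta_*}^\delta L(s,\Gamma(s))\,ds
+G(\Gamma(\delta_*)),
\end{equation}
where $G(\gamma)=\beta_1(\delta_*,\gamma)-\delta_*\ln\gamma$ and
\[
L(s,\gamma)=\frac{ks(s+\Si\gamma)}{\gamma^2}-\ln\gamma,\qquad
L_\gamma\le-\frac{2ks^2}{\gamma^3}.
\]
We have $\Gamma(s)=\pi+O(1/s)$ for $s\ge r$ and $\Gamma(s)=2\pi+O(1/s)$ for
$s\le r'$. Thus \eqref{eq:bform} gives \eqref{eq:basym}.

\emph{The derivative at the exit point.} At $\delta=r$, $y=2$, differentiation of
\eqref{eq:bform} gives
\[
w_1=\frac r\gamma+\int_{\delta_*}^rL_\gamma J(s,r)\,ds+G'J(\delta_*,r).
\]
In $W$ we have $A_\gamma\le0$ by \eqref{eq:Agamma}, so
$J(s,r)\ge J(\delta_*,r)$ for $s\le r'$. Since $G'$ is bounded on $[\pi,2\pi]$, the
integral over $[\delta_*,r']$ and the last term have a negative sum when $r$ is
large.

On $[r',r]$, write $A(s)=A(s,\Gamma(s))$. Then
$\frac d{ds}\big(A(s)/J(s,r)\big)=A_\delta/J(s,r)>0$, and
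$A(r)=\frac{kr}{2\pi}(1+o(1))$ is positive. Hence
$J(s,r)\ge A(s)/A(r)=-\Gamma'(s)/A(r)$, and
\begin{align*}
\int_{r'}^r|L_\gamma|J\,ds
&\ge\frac{k(r-\pi)^2}{A(r)}\Big(\frac1{\Gamma(r)^2}-\frac1{\Gamma(r')^2}\Big)\\
&=\frac{3r}{2\pi}(1+o(1)).
\end{align*}
Since $r/\gamma\le r/\pi$, we get $w_1\le-r/(4\pi)$ at the exit point.

\emph{The derivative inside $\Sigma$.} Differentiate the identity
$\beta_1=\int_r^\delta sq\,ds+\beta_1(r,\Gamma(r))$ in $\gamma$, with $r$ held
fixed. The integral contributes a nonpositive term, because
$q_\gamma=q^2\cos\gamma<0$ in $\Sigma$. The other term is
$w_1(r,\Gamma(r))J(r,\delta)$, which proves \eqref{eq:wbound}.
\end{proof}

\begin{theorem}\label{thm:one}
Consider GloFo with $m=1$, $h_1=\delta$ and arbitrary $k,\kappa_1>0$. Then
\begin{equation}\label{eq:limit}
\lim_{R\to\infty}\frac{\ln M_1(R)}{R^3}=\frac{k^2}{3\pi^3}=\mu .
\end{equation}
Furthermore, for all large $D$, every solution of loop $1$ with $\delta(0)=D$,
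\begin{equation}\label{eq:ic}
\frac32\le y(0)\le2,\qquad
\frac{kD^3}{6\pi^2}\le-\eta_1(0)\le\frac{kD^3}{4\pi^2}
\end{equation}
satisfies $\max_{t\ge0}|u(t)|\ge\exp(\mu D^3/40)$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} The values of $\alpha_1$ at $\eta_1=\pm1$ differ by
$2\kappa_1|w_1|$. Apply \eqref{eq:wbound} and \eqref{eq:Jsharp} at the point
$\delta=R$ of the orbit that leaves at $r_*$. This gives
$\ln M_1(R)\ge\mu R^3-O(R^2)$.

\emph{Upper bound.} Use $K$ and $T\le CR^2$ from the proof of
Theorem~\ref{thm:upper}. By \eqref{eq:split}, $M_1(R)\le KR^C$. The Jacobian of
loop $0$ has norm at most $C+k|\zeta\sinc'\gamma|$, so
\begin{equation}\label{eq:lnK}
\ln K\le CR^2+\sup\int_0^Tk|\zeta\sinc'\gamma|\,dt,
\end{equation}
where the supremum is over initial states $|x_0|\le R$. Along loop $0$, $|\zeta|$
is nonincreasing and thus at most $R+2$. The function $E=\frac k2\zeta^2+\gamma^2$
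satisfies $\dot E=-u^2-\gamma^2$.

Fix $\varepsilon>0$. The times at which $u^2+\gamma^2>1/\varepsilon$ have measure
at most $\varepsilon E(0)$, so they contribute at most $C\varepsilon R^3$ to the
integral. At all other times $|k\zeta\sinc\gamma|\le2/\sqrt\varepsilon$ and
\[
E\le E_*:=\tfrac k2(R+2)^2+1/\varepsilon .
\]
If in addition $|\zeta|$ exceeds a large constant $Z(\varepsilon)$, then $\gamma$
is close to $n\pi$ for some integer $n\ne0$. Since
$|\sinc'(n\pi)|=1/|n\pi|\le(n\pi)^2/\pi^3$, we then have
\[
|\sinc'\gamma|\le(1+\varepsilon)\gamma^2/\pi^3\le-(1+\varepsilon)\dot E/\pi^3 .
\]
As $k|\zeta|\le\sqrt{2kE}$ and $E$ is monotone, these times contribute at most
\[
\frac{1+\varepsilon}{\pi^3}\int_0^{E_*}\sqrt{2kE}\,dE
=(1+\varepsilon+o(1))\mu R^3 .
\]
The times with $|\zeta|\le Z(\varepsilon)$ contribute $O(R^2)$. Letting
$R\to\infty$ and then $\varepsilon\to0$ proves \eqref{eq:limit}.

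\emph{Steering along solutions.} Regard the exit abscissa $r$ of
Lemma~\ref{lem:strip} as a function of $(\delta,\gamma)$, and put
$b=kD^3/(3\pi^2)$. By \eqref{eq:exp}, initially $r=D+o(1)$. By \eqref{eq:basym},
initially $\beta_1=b/4+O(D^2)$, so $-3b/5\le z_1(0)\le-b/5$.

Let $[0,t_1]$ be the maximal interval on which $|z_1|\ge|z_1(0)|/2$ and
$(\delta,\gamma)$ stays in the part of $\Sigma$ that exits through $y=2$ with
$r\ge D/2$. On this interval $w_1\le-D/(8\pi)$ and $\dot z_1=-\kappa_1w_1^2z_1$.
Hence $z_1<0$ and $t_1\le CD^{-2}$, so $\delta$ and $\eta_1$ change by $o(1)$. Also
$u=\alpha_0-\kappa_1w_1z_1\le C-cD^4$, so the solution cannot leave through $y=2$.
From $z_1=\eta_1+\beta_1$ and \eqref{eq:basym},
\begin{equation}\label{eq:drop}
\tfrac34b\,(1-r^3/D^3)=z_1(t)-z_1(0)+O(D^2).
\end{equation}
The right side is at most $3b/10+O(D^2)$, so $r$ does not reach $D/2$. Therefore
$z_1(t_1)=z_1(0)/2$, and at $t_1$ the right side is at least $b/10-O(D^2)$. This
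gives $\delta^3-r^3\ge D^3/8$ for large $D$. By \eqref{eq:wbound} and
\eqref{eq:Jbound}, $|u(t_1)|\ge cD^4\exp(\mu D^3/40)-C$.
\end{proof}

The cross-section \eqref{eq:ic} has area $D^2/24$ in the $(\eta_1,\gamma)$-plane,
so these initial states form a set of infinite volume. By
Theorem~\ref{thm:upper}, the same forwarding step applied to CaBa yields a law of
polynomial growth.

\section{Towers of Exponentials with Integrator Forwarding}

We now show that the loss of an exponential can recur at every step. The mechanism
is the following. If $\beta_j$ has a sharp ridge along an orbit, the term
$-\kappa_jw_jz_j$ vanishes on that orbit and, for $z_j>0$, repels its neighbors.
The sharpness of the ridge thereby becomes a \emph{rate} of expansion in the next
loop.

A \emph{first integral} of loop $j$ is a smooth function on
$\R^{j+2}\setminus\{0\}$ that is constant along solutions. By Lemma~\ref{lem:gas},
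a level set $\{V_j=\ell\}$ with $\ell>0$ is crossed transversally and exactly once
by every nonzero orbit. Every smooth function on it thus extends to a first
integral.

\begin{definition}\label{def:sens}
A \emph{sensitive orbit of height $i\ge1$} of loop $j$ is a nonzero solution
$\xi(t)$, $t\le0$, together with a first integral $I$ that vanishes on it, such
that for all large $\tau$
\begin{equation}\label{eq:sens}
|\xi(-\tau)|\le C\sqrt\tau,\qquad
|\partial_\gamma I(\xi(-\tau))|\ge\exp_i(c\tau^{3/2}).
\end{equation}
\end{definition}

By Lemma~\ref{lem:gas}, any nonzero solution defined for all $t\le0$ satisfies
$V_j(\xi(-\tau))\ge c\tau$ for large $\tau$, and so tends to infinity. In the next
three lemmas $\alpha_0$ is admissible and $R_0>0$ is arbitrary.

\begin{lemma}\label{lem:prescribe}
Let $B$ be smooth on $\R^{j+1}\setminus\{0\}$, with derivative $\dot B$ along loop
$j-1$ equal to zero outside a compact set. Then there is an $R_0$-localized $h_j$
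for which $\beta_j=B$ and $h_j=-\dot B$ on $\{|x_{j-1}|>R_0+1\}$.
\end{lemma}

\begin{proof}
Let $\beta^{\rm p}$ be the integral \eqref{eq:beta} for the pure input. Let $\chi$
be smooth, equal to $1$ near $\{|x_{j-1}|\le R_0\}$, and supported in
$\{|x_{j-1}|\le R_0+1\}$. Put $\beta=\chi\beta^{\rm p}+(1-\chi)B$, and let
$h_j=-\dot\beta$ along loop $j-1$. Then $h_j$ is $R_0$-localized. Since
$\beta(0)=0$, \eqref{eq:beta} gives $\beta_j=\beta$.
\end{proof}

\begin{lemma}\label{lem:amp}
Suppose that loop $j-1$ has a sensitive orbit of height $i$.
\begin{itemize}
\item[(a)] For some $R_0$-localized $h_j$, $M_j(R)\ge\exp_i(cR^3)$ for all large $R$.
\item[(b)] For some $R_0$-localized $h_j$, loop $j$ has a sensitive orbit of height
$i+1$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $(\xi,I)$ be the sensitive orbit and put $S=\partial_\gamma I$. After a shift of
time we may assume that $|\xi(t)|>R_0+1$ for all $t\le0$.

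(a) Apply Lemma~\ref{lem:prescribe} with $B=I$, so that $w_j=S$ on $\xi$. Take
$\tau=(R/C)^2$ with $C$ from \eqref{eq:sens}. The points $(\pm1,\xi(-\tau))$ lie in
the cube of radius $R$, and the values of $\alpha_j$ at them differ by
$2\kappa_j|S(\xi(-\tau))|$. The claim follows from \eqref{eq:sens}.

(b) Apply Lemma~\ref{lem:prescribe} with $B=-I^2/2$. For $|x_{j-1}|>R_0+1$ we have
$h_j=0$ and $w_j=-IS$. Since $I$ is constant along loop $j-1$, along loop $j$ it
satisfies
\begin{equation}\label{eq:Idot}
\dot I=S\,(\alpha_j-\alpha_{j-1})=\kappa_jz_jS^2I .
\end{equation}
On $\xi$ we have $\beta_j=w_j=h_j=0$. Hence $\hat\xi(t)=(1/\kappa_j,\xi(t))$,
$t\le0$, is a solution of loop $j$, and $\kappa_jz_j=1$ on it.

Consider the level set of $V_j$ through $\hat\xi(0)$. Let $\hat I$ be a first
integral of loop $j$ that agrees with $I$ on this level set near $\hat\xi(0)$. The
solution from a point $x$ near $\hat\xi(-\tau)$ stays near $\hat\xi$ and reaches the
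level set at a time $T(x)$ that is smooth in $x$. Integrating \eqref{eq:Idot} along
it gives
\[
\hat I(x)=I(x)\exp\int_0^{T(x)}\kappa_jz_jS^2\,dt .
\]
Since $I=0$ on $\hat\xi$, we have $\hat I=0$ on $\hat\xi$, and
\begin{equation}\label{eq:amp}
\partial_\gamma\hat I(\hat\xi(-\tau))
=S(\xi(-\tau))\exp\int_{-\tau}^0S(\xi(t))^2\,dt .
\end{equation}
For large $\tau$, the part of the integral over $[-\tau,-\tau+1]$ is at least
$\exp_i(c(\tau-1)^{3/2})$, and $|S(\xi(-\tau))|\ge1$. So $(\hat\xi,\hat I)$ is a
sensitive orbit of height $i+1$.
\end{proof}

It remains to find a first sensitive orbit. GloFo has one of its own, and any other
admissible law can acquire one in a single step.

\begin{lemma}\label{lem:seed}
For GloFo, loop $0$ has a sensitive orbit of height $1$. For every admissible
$\alpha_0$, there is an $R_0$-localized $h_1$ for which loop $1$ has a sensitive
orbit of height $1$.
\end{lemma}

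\begin{proof}
For GloFo, let $\xi$ be the solution of Lemma~\ref{lem:strip} that leaves $\Sigma$
at $r_*$ at time $0$. By \eqref{eq:exp}, $\delta(-\tau)^2/\tau$ stays between two
positive constants for large $\tau$. Take a first integral $I$ that vanishes on
$\xi$ and has nonzero differential at $\xi(0)$. Since $\dot\delta\ne0$ there,
$\partial_\gamma I(\xi(0))\ne0$. At the point of $\xi$ with abscissa $\delta$ we have
$\partial_\gamma I=\partial_\gamma I(\xi(0))J(r_*,\delta)$. Now \eqref{eq:Jsharp}
gives \eqref{eq:sens}.

For a general $\alpha_0$, put $d=\delta-R_0-2$ and $s=\gamma-d$. Apply
Lemma~\ref{lem:prescribe} with a compactly supported $B$ that equals $-s^2/2$ near
the square $|d|,|s|\le\frac12$. On this square $w_1=-s$. In the coordinates
$(d,s,\lambda)$, with $\lambda=\kappa_1z_1$, loop $1$ reads
\begin{equation}\label{eq:seed}
\dot d=\sin(d+s),\quad \dot s=\lambda s+g,\quad \dot\lambda=-\kappa_1s^2\lambda,
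\end{equation}
where $g=\alpha_0-\sin\gamma$ depends only on $(d,s)$. Let $H=1+\max|g|$ over the
square, and for large $\lambda_*$ let
\[
\mathcal N=\{|d|\le\tfrac12,\ |\lambda s|\le2H,\ \lambda\ge\lambda_*\}.
\]
On the faces $|d|=\frac12$, $\dot d$ has the sign of $d$. On the faces
$|\lambda s|=2H$, the derivative
$\frac d{dt}(\lambda s)=\lambda(\lambda s+g)-\kappa_1s^3\lambda$ has the sign of
$s$. Also $\dot\lambda\le0$. So $\mathcal N$ is backward invariant.

By the intermediate value theorem there is a point $\xi(0)\in\mathcal N$ with
$d=0$, $\lambda=\lambda_*$ and $\dot s=0$. In $\mathcal N$ we have
$|\frac d{dt}\lambda^2|\le8\kappa_1H^2$. Thus $\xi$ exists for all $t\le0$, and
$|\xi(-\tau)|\le C\sqrt\tau$ for large $\tau$. Since $V_0$ is bounded on
$\mathcal N$ and $V_1(\xi(-\tau))\ge c\tau$, also
$\lambda(-\tau)\ge c\sqrt\tau$ for large $\tau$.

Let $I$ be a first integral that agrees with $s-s(0)$ near $\xi(0)$ on the level
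set of $V_1$ through $\xi(0)$. Let $P(\tau)=(P_d,P_s,P_\lambda)$ be its gradient at
$\xi(-\tau)$. Because $\dot s=0$ at $\xi(0)$, we have $P(0)=(0,1,0)$. The gradient
solves $dP/d\tau=\mathcal A^\top P$, where $\mathcal A$ is the Jacobian of
\eqref{eq:seed}. Apart from the term $\lambda$ in its $(s,s)$ entry, $\mathcal A$ is
bounded on $\mathcal N$, uniformly in large $\lambda_*$. Hence
\[
|P_s'-\lambda P_s|,\ |P_d'|,\ |P_\lambda'|\ \le\ C|P| .
\]
For $\lambda_*>2C$, the cone $P_s\ge\max\{|P_d|,|P_\lambda|\}$ is therefore
invariant, and in it $P_s'\ge\lambda P_s/2$. So $P_s\ge\exp(c\tau^{3/2})$ for large
$\tau$. Finally, in the original coordinates,
$\partial_\gamma I=P_s-\kappa_1sP_\lambda\ge P_s/2$ when $\lambda_*$ is large.
\end{proof}

\begin{theorem}\label{thm:tower}
Let $R_0>0$ and the positive gains be arbitrary. For GloFo and every $m\ge1$, there
is an $R_0$-localized chain for which
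\begin{equation}\label{eq:tower}
\exp_m(cR^3)\le M_m(R)\le\exp_m(CR^3)
\end{equation}
for all large $R$. For every admissible $\alpha_0$ and every $m\ge2$, there is an
$R_0$-localized chain for which
\begin{equation}\label{eq:tower2}
M_m(R)\ge\exp_{m-1}(cR^3)
\end{equation}
for all large $R$.
\end{theorem}

\begin{proof}
Start from Lemma~\ref{lem:seed} and apply Lemma~\ref{lem:amp}(b) until loop $m-1$
is reached. This loop has a sensitive orbit of height $m$ for GloFo, and of height
$m-1$ in the general case. Lemma~\ref{lem:amp}(a) gives the lower bounds. The upper
bound is in Theorem~\ref{thm:upper}.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:tower} determine the worst-case height over
regular chains. It is $m$ for GloFo and $m-1$ for CaBa, and it is at least $m-1$ for
every admissible law. The choice of the initial law can thus improve on GloFo by
exactly one exponential.

Saturating the added terms, in the manner of \cite{teel96,mp96}, bounds their
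magnitude but not their gain. Let $\sat$ be smooth, odd and nondecreasing, with
$\sat(s)=s$ on $[-1,1]$ and $|\sat(s)|\le\min\{|s|,2\}$.

\begin{corollary}\label{cor:sat}
Start from GloFo and replace \eqref{eq:rec} by $\alpha_j=\alpha_{j-1}-\sigma_j$,
where $\sigma_j=\epsilon_j\sat(\kappa_jw_jz_j/\epsilon_j)$ and
$0<\epsilon_{j+1}\le\epsilon_j/8$. Then, for every chain, each loop is GAS and
$|\alpha_m-\alpha_0|\le3\epsilon_1$. For every $m\ge1$ and $R_0>0$, there is an
$R_0$-localized chain for which, for all large $R$,
\begin{equation}
\max_{|x_m|\le R}\Big|\frac{\partial\alpha_m}{\partial\eta_m}\Big|\ge\exp_m(cR^3).
\end{equation}
\end{corollary}

\begin{proof}
The bound on $\alpha_m-\alpha_0$ follows from $|\sigma_j|\le2\epsilon_j$. We prove
Lemma~\ref{lem:gas} with $C_j\nu^2$ in place of $\nu^2$, for
$|\nu|\le\epsilon_j/2$ and with a reweighted $V_j$. Let $u=\alpha_j+\nu$. The input
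$\nu-\sigma_j$ added to loop $j-1$ lies in the range allowed for that loop. With
$a_j=\kappa_jw_jz_j$,
\[
\tfrac d{dt}\kappa_jz_j^2=2a_j(\nu-\sigma_j)\le\nu^2-\sigma_j^2 ,
\]
because either $\sigma_j=a_j$ or $2|\nu|\le|\sigma_j|\le|a_j|$. Hence
$V_j=V_{j-1}+(2C_{j-1}+1)\kappa_jz_j^2$, with $C_0=1$, satisfies
\[
\dot V_j\le-c\min\{1,V_{j-1}\}-\sigma_j^2+C_j\nu^2 ,
\]
and the proof of Lemma~\ref{lem:gas} concludes as before.

Lemma~\ref{lem:prescribe} is unchanged. So is Lemma~\ref{lem:amp}(b), since $w_j=0$
on $\hat\xi$ and the saturation is inactive nearby. Thus loop $m-1$ can be given a
sensitive orbit $(\xi,I)$ of height $m$. In the last step take $B=I$. At
$(0,\xi(-\tau))$ we have $z_m=0$ and
$\partial\alpha_m/\partial\eta_m=-\kappa_m\partial_\gamma I$, and \eqref{eq:sens}
gives the claim.
\end{proof}

\subsection{On the Scope of the Lower Bounds}

The growth is caused by the method. Every plant \eqref{eq:base}, \eqref{eq:chain}
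is a chain of integrators with feedforward perturbations of higher order at the
origin. Nested saturations of linear functions therefore stabilize it globally
\cite{teel91,teel96}, with a bounded and globally Lipschitz law.

The growth is not visible in the usual Lyapunov estimates. For the chains in
\eqref{eq:tower}, $V_m$ grows only quadratically. By \eqref{eq:zdot}, the added
control also has moderate energy:
\[
\int_0^\infty(\alpha_m-\alpha_0)^2\,dt\le\sum_{j=1}^m\kappa_jz_j(0)^2 .
\]
The large values are thus brief peaks. They are nevertheless present in the
gradient of the CLF, because $\partial_\gamma V_m$ contains $2\kappa_mw_mz_m$. The
argument of Lemma~\ref{lem:amp}(a) gives the same lower bounds for redesigns
$u=-\kappa\,\partial_\gamma V_m$ with constant $\kappa>0$.

Our results have three limitations. First, they are asymptotic in $R$ and concern
the exact recursion with constant gains. They do not cover approximate integrals or
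gains that depend on the state. Second, for $m\ge2$ we bound the maximum of the law
over a cube, and we do not claim that a large set of initial states experiences it.
That is shown only in Theorem~\ref{thm:one}. Third, the cutoffs in
Theorem~\ref{thm:tower} are smooth but not analytic, and they are chosen in terms
of the initial law and the gains. The exact height for GloFo with $m\ge2$ pure
integrators remains open.

\end{document}
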